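\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Minimal control effort for gradient flow approximation by nonholonomic systems with singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Driftless control systems with real-analytic, possibly time-varying vector fields are studied. The fields are bracket-generating at each instant, and no constant rank condition is imposed. We ask how fast the least $L^1$ norm of the controls grows when the state must stay within Euclidean distance $\rho\to0$ of a reference curve on a finite time interval, the initial state being free. For every $C^1$ curve in general position, this effort is of order $\rho^{-q}|\ln\rho|^{\ell}$ with $q$ rational and $\ell\in\{0,1\}$. For a given system, the order depends only on which singular hypersurfaces the curve crosses. The result covers almost every trajectory of a gradient system, after almost every linear perturbation of the potential. General position cannot be dropped. For suitable polynomial systems and a straight reference segment, the exponent can be any real number not less than $100$, it can fail to exist, and no algorithm determines it.
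\end{abstract}

\section{Introduction}

Consider the driftless system
\begin{equation}\label{sys}
\dot x=\sum_{k=1}^m f_k(x,t)u_k,\qquad x\in D\subseteq\R^n,\quad u\in\R^m,
\end{equation}
on a domain $D$, together with a reference curve $x^*:[0,T]\to D$ that need not be one of its trajectories. In the design of Grushkovskaya and Zuyev~\cite{GZ23}, the reference motion is generated by a potential,
\begin{equation}\label{grad}
\dot x=-\gamma\nabla_xP(x,t),\qquad\gamma>0,
\end{equation}
and an oscillating feedback makes~\eqref{sys} imitate~\eqref{grad}. For systems of degree two, this single construction serves for stabilization, tracking and obstacle avoidance. Its authors point out that the tracking accuracy has to be weighed against what the actuators can deliver.

To measure the price of accuracy independently of any particular design, we define the \emph{minimal effort}
\begin{equation}\label{J}
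J(\rho)=\inf\Big\{\int_0^T|u(t)|\,dt:\ (x,u)\text{ solves \eqref{sys}},\ \|x(t)-x^*(t)\|\le\rho\text{ on }[0,T]\Big\}.
\end{equation}
The initial state is free within the tolerance. Thus $J(\rho)$ bounds from below the effort of every controller that keeps the state in the tube of radius $\rho$.

Our subject is the growth of $J(\rho)$ as $\rho\to0$ for systems of any degree whose vector fields or Lie brackets may lose rank. Such singularities matter even for generic curves. A singular hypersurface that separates the start from the target has to be crossed, and this one crossing can cost far more than the rest of the motion. The paper makes two contributions:
\begin{itemize}
\item for every analytic bracket-generating system~\eqref{sys} and every curve in general position, we find the order of $J(\rho)$. It is a rational power of $\rho$ with at most one logarithmic factor, and it is given by an integral along the curve (Theorem~\ref{thm_main});
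\item for exceptional curves, we show that there is no such law, even for polynomial systems. The exponent may be irrational or may not exist, and whether $J(\rho)=O(\rho^{-q})$ is undecidable (Theorem~\ref{thm_wild}).
\end{itemize}

Section~\ref{sec_related} discusses earlier work. The results are stated in Section~\ref{sec_main} and applied to two mechanical models in Section~\ref{sec_ex}. Section~\ref{sec_concl} lists what remains open. The main proofs are in Appendices~A--D.

\subsection{Notations}

$\|\cdot\|$ -- the Euclidean norm; $|u|=\sum_k|u_k|$; $\mathbb N_0=\mathbb N\cup\{0\}$;

$B_\rho(x)$ -- the open Euclidean ball with center $x$ and radius $\rho$;

$\partial_i$, $\partial^\alpha$ -- partial derivatives with respect to $x$;

$fz$ -- the derivative of a function $z$ along a vector field $f$. Vector fields are treated as differential operators in $x$, with $t$ frozen, and $[f,g]=fg-gf$;

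$c$, $C$ -- positive constants independent of $\rho$, which may change from line to line;

$F\asymp G$ -- $cG\le F\le CG$ for all sufficiently small $\rho>0$.

\section{Related work}\label{sec_related}

Under the bracket-generating condition, arbitrary curves can be approximated by means of highly oscillatory inputs~\cite{Liu97}. Oscillating feedback laws for non-admissible curves and gradient flows were given in~\cite{GZ19,GZ23}, and stabilizing laws for systems of arbitrary degree in~\cite{GZ24}. Constructions of this kind bound the effort from above. In robotics, the dependence of path complexity on the clearance is surveyed in~\cite{LSL98}, and a planner that imposes the constraints one level at a time is proposed in~\cite{SSLO98}.

Two-sided estimates are known for tubes defined by the \emph{sub-Riemannian} distance. The closest predecessor of Theorem~\ref{thm_main} is the work of Jean~\cite{Jean01,Jean03}. It expresses the complexity of a generic path, singular points allowed, as the integral of a norm depending on the radius. Exact asymptotics for special classes of distributions were found by Gauthier, Zakalyukin and their coauthors; see~\cite{GaZa06,BG13}. Systems with drift are treated in~\cite{JP15,MP25}, and~\cite{MP25} includes crossings of a Martinet surface. A Euclidean tube is much wider than a sub-Riemannian one, so these lower bounds do not apply to~\eqref{J}. We are not aware of a published determination of the order of~\eqref{J} for general singular systems.

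The proofs borrow several ideas. Lemma~\ref{lem_int} uses canonical coordinates as in the quantitative theory of Nagel, Stein and Wainger~\cite{NSW85} and Street~\cite{Street11}. Solving for $\nabla z$ by differentiating the functions $f_kz$ is an instance of Gromov's algebraic solvability~\cite[\S2.3.8]{Gromov86}. Enlarging a lattice until it is stable under differentiation goes back to G\'erard and Levelt~\cite{GL73}. The undecidability proof rests on the unsolvability of Hilbert's tenth problem~\cite{Mat93}, and encodes integers by periodic functions as Richardson did~\cite{Rich68}.

\section{Minimal effort for analytic nonholonomic systems}\label{sec_main}

\subsection{Definitions and assumptions}

\begin{assumption}\label{as}
The fields $f_k$ are real-analytic on $\Omega=D\times\mathcal T$, where $\mathcal T\supset[0,T]$ is an open interval. There is an $r\in\mathbb N$ such that the $f_k$ and their iterated brackets of length at most $r$ span $\R^n$ at every point of $\Omega$.
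\end{assumption}

Put $\mathcal F_0=\{f_1,\dots,f_m\}$ and $\mathcal F_{j+1}=\mathcal F_j\cup\{[g,h]:g,h\in\mathcal F_j\}$. By induction, every $g\in\mathcal F_j$ satisfies an operator identity
\begin{equation}\label{op}
g=\sum_{k=1}^m\sum_{|\alpha|\le j}g_{k\alpha}\,\partial^\alpha\circ f_k
\end{equation}
with analytic coefficients. Let $\Delta_j(x,t)$ be the span of $\mathcal F_j$ at $(x,t)$, with $\Delta_{-1}=\{0\}$. Let $n_j$ be its maximal dimension on $\Omega$, and let $d\le r-1$ be the least index with $n_d=n$. The \emph{singular set}
$$
\Sigma=\{(x,t)\in\Omega:\dim\Delta_j(x,t)<n_j\text{ for some }j\le d\}
$$
is a proper closed analytic subset of $\Omega$. The points near which $\Sigma$ is an analytic hypersurface form a manifold, whose connected components we call \emph{walls}.

A \emph{chart} of a wall $S$ is an open set $U\subset\Omega$ with analytic coordinates ranging over a cube, such that $\Sigma\cap U=S\cap U\ne\emptyset$ is the zero set of one coordinate $s$. We fix countably many charts that cover all walls. Let $\mathcal M$ be the field of quotients of analytic functions on $U$. Each nonzero $g\in\mathcal M$ can be written as
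\begin{equation}\label{quot}
g=s^ag_1/g_2,\qquad a=\ord g\in\mathbb Z,
\end{equation}
where $g_1,g_2$ are analytic and do not vanish identically on $S\cap U$. Let $\mathcal O\subset\mathcal M$ consist of $0$ and the elements of nonnegative order.

For an interval $I\subseteq[0,1]$ of positive length, let $\mathcal R_I$ be the ring of Laurent polynomials $\sum_b\rho^bg_b$ in the variable $\rho$, with $g_b\in\mathcal M$, such that
$$
b+\beta\ord g_b\ge0\quad\text{for all }\beta\in I\text{ and all }g_b\neq0 .
$$
These are the expressions that stay bounded at distance $|s|=\rho^\beta$, $\beta\in I$, from a typical point of the wall. Since $\beta\le1$, the ring $\mathcal R_I$ is preserved by each $\rho\partial_i$. We call a vector field \emph{available} on $I$ if, as an operator, it is a finite sum
\begin{equation}\label{avail}
\sum_{k,\alpha}g_{k\alpha}\,\rho^{|\alpha|}\partial^\alpha\circ f_k,\qquad g_{k\alpha}\in\mathcal R_I .
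\end{equation}

\begin{definition}[Balanced frame]\label{def_bal}
Let $Y_1,\dots,Y_n\in\mathcal O^n$ be vector fields whose determinant has order $0$, and let $\mu_i=s^{a_i}\rho^{b_i}$ with $a_i,b_i\in\mathbb N_0$. Denote by $\mathcal L$ the $\mathcal R_I$-module generated by $\mu_1Y_1,\dots,\mu_nY_n$. The frame $(Y_i)$ with speeds $(\mu_i)$ is \emph{balanced} on $I$ if
\begin{itemize}
\item[B1)] $\mu_2/\mu_1,\dots,\mu_n/\mu_{n-1}$ and $\rho^{r-1}/\mu_n$ belong to $\mathcal R_I$;
\item[B2)] $f_k\in\mathcal L$ for all $k$, and $\rho\mu_j[Y_i,Y_j]\in\mathcal L$ for all $i<j$;
\item[B3)] every $\mu_iY_i$ is available on $I$.
\end{itemize}
\end{definition}

Informally, $|\mu_i|$ is the speed at which unit controls can move the state along $Y_i$ inside a ball of radius $\rho$. A loop with sides $\rho$ along $Y_i$ and $Y_j$, $i<j$, takes time of order $\rho/|\mu_j|$ and shifts the state by about $\rho^2[Y_i,Y_j]$. Condition B2 says that such loops give nothing faster than what the frame already records.

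\subsection{Effort estimates}

The first result shows that finitely many balanced frames describe all distances from a wall between $\rho$ and $1$.

\begin{lemma}\label{lem_frames}
Under Assumption~\ref{as}, for each chart there are rational numbers $0=\beta_0<\beta_1<\dots<\beta_L=1$ and a balanced frame on each interval $[\beta_{i-1},\beta_i]$.
\end{lemma}

The proof is in Appendix~\ref{app_frames}. Fix such frames in every chart. If the last speed of the $i$-th frame is $\mu_n=s^a\rho^b$, put $\nu(\sigma,\rho)=\sigma^a\rho^b$ for $\rho^{\beta_i}<\sigma\le\rho^{\beta_{i-1}}$. The \emph{toll} of the wall is
\begin{equation}\label{toll}
\Lambda_S(\rho)=\int_\rho^1\frac{d\sigma}{\nu(\sigma,\rho)} .
\end{equation}
The $i$-th interval contributes to~\eqref{toll} a quantity of order
\begin{equation}\label{pieces}
\rho^{\beta_{i-1}-b}\ \text{ if }a=0,\qquad \rho^{-b}|\ln\rho|\ \text{ if }a=1,\qquad \rho^{-b-(a-1)\beta_i}\ \text{ if }a\ge2 .
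\end{equation}

\begin{definition}[General position]\label{def_gen}
A triple $(x,t,v)\in(S\cap U)\times\R^n$ is \emph{good} in the chart $U$ if the following holds at $(x,t)$:
\begin{itemize}
\item[a)] the functions $g_1,g_2$ in~\eqref{quot} do not vanish, for each of the finitely many nonzero elements of $\mathcal M$ that occur as components or determinants of the frames, or as coefficients in B2 and B3;
\item[b)] $\nabla_xs\cdot v+\partial_ts\ne0$, and $v\notin{\rm span}\{Y_1,\dots,Y_{n-1}\}$ for each of the frames;
\item[c)] $f_ks\ne0$ for some $k$, unless $S\cap U$ lies in a hyperplane $t={\rm const}$.
\end{itemize}
A curve $x^*\in C^1([0,T];D)$ is \emph{in general position} if
\begin{itemize}
\item[G1)] whenever $(x^*(t),t)\in\Sigma$, the triple $(x^*(t),t,\dot x^*(t))$ is good in some chart;
\item[G2)] there is a $t$ with $(x^*(t),t)\notin\Sigma$ and $\dot x^*(t)\notin\Delta_{d-1}(x^*(t),t)$.
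\end{itemize}
\end{definition}

To express the answer without frames, we test velocities against polynomials that are almost first integrals on a small ball:
$$
\|v\|_{x,t,\rho}=\sup\big\{\nabla z(x)\cdot v:\ z\text{ a polynomial},\ \deg z\le r,\ \max_k|f_k(\cdot,t)z|\le1\text{ on }B_\rho(x)\big\}.
$$

\begin{theorem}\label{thm_main}
Let Assumption~\ref{as} hold. Up to $\asymp$, the toll $\Lambda_S$ depends only on the wall $S$, and not on the chart or the frames. If $x^*$ is in general position, then its graph meets $\Sigma$ at finitely many points, lying on walls $S_1,\dots,S_N$ with $N\ge0$, and
\begin{equation}\label{main}
J(\rho)\ \asymp\ \rho^{-d}+\sum_{i=1}^N\Lambda_{S_i}(\rho)\ \asymp\ \int_0^T\inf_{t'\in[0,T],\,|t'-t|<\rho}\|\dot x^*(t')\|_{x^*(t'),t',\rho}\;dt .
\end{equation}
In particular, $J(\rho)\asymp\rho^{-q}|\ln\rho|^\ell$ for some rational $q\in[d,r-1]$ and some $\ell\in\{0,1\}$.
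\end{theorem}

The proof is in Appendix~\ref{app_main}. The infimum over $t'$ reflects the fact that the system may wait for a time of order $\rho$ instead of moving at an unfavorable instant.

\subsection{Gradient flow approximation problem}

We now check that general position is the typical case for the reference dynamics~\eqref{grad}.

\begin{corollary}\label{cor}
Let Assumption~\ref{as} hold, and let $\nabla_xP\in C^1(\Omega;\R^n)$. For $(x^0,\lambda)\in D\times\R^n$, let $x^*$ be the solution of~\eqref{grad} with the potential $P(x,t)+\lambda\cdot x$ and $x^*(0)=x^0$. For almost every $(x^0,\lambda)$ such that $x^*$ exists on $[0,T]$, this curve is in general position, and hence~\eqref{main} holds.
\end{corollary}

\begin{proof}
Call a set thin if it lies in a countable union of $C^1$ submanifolds of codimension at least two. We claim that the set $\mathcal Z$ of triples in $\Sigma\times\R^n$ that are good in no chart is thin in $\Omega\times\R^n$.

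The points of $\Sigma$ outside the walls form a thin set, by the stratification of analytic sets~\cite{BM88}. In a chart, a) and b) can fail only on a proper analytic subset of $(S\cap U)\times\R^n$. The same is true of c). Indeed, if all $f_ks$ vanish on $S\cap U$, then all brackets are tangent to $S\cap U$. This gives $\nabla_xs=0$ there, so $t$ is constant on $S\cap U$. The claim follows.

The map $(x^0,\lambda,t)\mapsto(x^*(t),t,\dot x^*(t))$ is a $C^1$ diffeomorphism onto an open set, since $\lambda$ is recovered from the velocity and $x^0$ from the backward flow. The preimage of $\mathcal Z$ is therefore thin, and its projection along $t$ has measure zero. This gives G1. For G2, fix $t\in[0,T]$ with $D\times\{t\}\not\subset\Sigma$. The pairs $(x,v)$ with $(x,t)\in\Sigma$ or $v\in\Delta_{d-1}(x,t)$ form a null set, and so does its preimage.
\end{proof}

For the potential $P(x)=\|x-x_g\|^2$ used for stabilization, the linear term only shifts the target $x_g$. The corollary then applies to almost every pair of initial and target points.

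\subsection{Exceptional reference curves}

We call system~\eqref{sys} \emph{polynomial nonholonomic} if $D=\R^n$, $m<n$, and its fields are time-independent, polynomial, linearly independent at every point, and satisfy Assumption~\ref{as}.

\begin{theorem}\label{thm_wild}
Let $x^*(t)=(t,t,0,\dots,0)$, $t\in[0,1]$.
\begin{itemize}
\item[I)] There is an $n$ such that, for every real $\alpha\ge100$, some polynomial nonholonomic system in $\R^n$ has $J(\rho)\asymp\rho^{-\alpha}$.
\item[II)] There is a polynomial nonholonomic system with integer coefficients for which $\ln J(\rho)/|\ln\rho|$ has no limit as $\rho\to0$.
\item[III)] No algorithm decides, given $q\in\mathbb N$ and a polynomial nonholonomic system with integer coefficients, whether $J(\rho)=O(\rho^{-q})$. This remains true under the promise that otherwise $J(\rho)\ge c\rho^{-3q/2}$ for small $\rho$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app_wild}. The segment $x^*$ solves~\eqref{grad} for a linear potential. Hence no terminating test on the Lie brackets can give the order of the effort for \emph{all} gradient trajectories.

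\section{Examples}\label{sec_ex}

In both examples, the reference curve is in general position and crosses one wall.

\subsection{Unicycle with a fading lateral drive}

Take the unicycle fields $f_1=(\cos x_3,\sin x_3,0)^\top$ and $f_2=(0,0,1)^\top$. Add a lateral drive $f_3=s^aY_3$, where $Y_3=[f_1,f_2]$, $a\in\mathbb N$, and $0$ is a regular value of the analytic function $s(x,t)$. Then $d=0$, $r=2$ and $\Sigma=\{s=0\}$.

The frame $(f_1,f_2,Y_3)$ is balanced on $[0,1/a]$ with speeds $(1,1,s^a)$. For $a\ge2$, it is balanced on $[1/a,1]$ with speeds $(1,1,\rho)$. Thus $\nu=\max\{\sigma^a,\rho\}$, and
$$
J(\rho)\asymp|\ln\rho|\quad\text{if }a=1,\qquad J(\rho)\asymp\rho^{-1+1/a}\quad\text{if }a\ge2 .
$$
The dimensions of the spaces $\Delta_j(x,t)$ are the same for all $a$, so they do not determine the exponent.

\subsection{Ball rolling on a curved surface}

Let a unit ball roll without slipping or twisting on an analytic surface of Gaussian curvature $K\not\equiv1$. We work in a relatively compact coordinate domain of the five-dimensional configuration space. There are two inputs, and $[f_1,f_2]=\pm(K-1)Y_3$ modulo $f_1,f_2$, where $Y_3$ is the spin about the normal. The fields $f_1,f_2,Y_3,[f_1,Y_3],[f_2,Y_3]$ form a frame~\cite[Ch.~24]{AS04}. Hence $d=2$ and $\Sigma=\{K=1\}$.

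Suppose that $K-1$ has order $a$ along the wall. The frame is balanced on $[0,1]$ with speeds $(1,1,\rho s^a,\rho^2s^a,\rho^2s^a)$; condition B3 follows from identity~\eqref{brk} below. Therefore
$$
J(\rho)\asymp\rho^{-2}|\ln\rho|\quad\text{if }a=1,\qquad J(\rho)\asymp\rho^{-a-1}\quad\text{if }a\ge2 .
$$
In both cases the crossing dominates the total effort.

\section{Conclusion}\label{sec_concl}

For analytic bracket-generating systems and curves in general position, the order of the minimal effort is the sum of a bulk term and one toll for each wall crossed. This gives a benchmark for oscillating controllers that follow a gradient flow through singular configurations. Along exceptional curves the same quantity can encode Diophantine problems.

The upper bound in Theorem~\ref{thm_main} proves that suitable open-loop controls exist, but it does not provide an explicit feedback law. Such a law, and the exact constants in~\eqref{main}, are not obtained here. The dimensions and the threshold $100$ in Theorem~\ref{thm_wild} have not been optimized.

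\appendix

\section{Auxiliary results}\label{app_aux}

Let $Y_1,\dots,Y_n$ be an analytic frame near a point of $\Omega$, with dual coframe $\vartheta^1,\dots,\vartheta^n$. We work in a small fixed neighborhood of this point, and write
$$
f_k=\sum_l\varphi_k^lY_l,\qquad[Y_i,Y_j]=\sum_lc_{ij}^lY_l .
$$
In this appendix, $1\ge\mu_1\ge\dots\ge\mu_n=\nu\ge\rho^{r-1}$ are numbers. We consider three estimates:
\begin{gather}
|\varphi_k^l|\le C\mu_l;\label{A1}\\
\rho\mu_j|c_{ij}^l|\le C\mu_l\quad(i<j);\label{A2}\\
\nu\,\partial_i=\sum_{k}\sum_{|\alpha|\le K}g_{ik\alpha}\,\rho^{|\alpha|}\partial^\alpha\circ f_k,\qquad \rho^{|\alpha'|}|\partial^{\alpha'}g_{ik\alpha}|\le C\quad(|\alpha'|\le K).\label{A3}
\end{gather}
Here $K$ is a fixed integer and the $g_{ik\alpha}$ are smooth. The constants below may depend on the frame and on the constants in these estimates, but not on $\rho$ or the $\mu_i$.

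For frozen $t$, put $\Phi(\xi)=e^{\xi_1Y_1}\circ\dots\circ e^{\xi_nY_n}(\bar x)$, and let $z(x;\bar x,t)$ be the last component of $\Phi^{-1}(x)$. This function is analytic near the diagonal $x=\bar x$ and does not depend on $\rho$. On the diagonal,
\begin{equation}\label{diag}
z=0,\qquad\partial_tz=0,\qquad\nabla_xz=-\nabla_{\bar x}z=\vartheta^n .
\end{equation}

\begin{lemma}\label{lem_int}
There is a constant $\epsilon\in(0,1)$ with the following property. If \eqref{A1} and \eqref{A2} hold on $B_\rho(\bar x)$ at time $t$, then $|f_kz|\le C\nu$ on $\overline{B_{\epsilon\rho}(\bar x)}$, and
$$
\|v\|_{\bar x,t,\epsilon\rho}\ge c\,|\vartheta^n(v)|/\nu\quad\text{for all }v\in\R^n .
$$
\end{lemma}

\begin{proof}
Write $\partial\Phi/\partial\xi_j=\sum_lA_{lj}Y_l$. This vector is obtained by transporting $Y_j$ with the flows of $Y_{j-1},\dots,Y_1$. Under the flow of $Y_i$, the components of a transported vector $\sum_la_lY_l$ obey $\dot a_p=-\sum_lc_{il}^pa_l$.

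Fix $j$ and put $\omega_l=\min\{1,\mu_l/\mu_j\}$. We claim that
$$
|c_{il}^p|\,\omega_l\le C\rho^{-1}\omega_p\quad\text{for }i<j\text{ and all }l,p .
$$
If $\omega_p=1$, this holds because the $c_{il}^p$ are bounded. Otherwise $\omega_p=\mu_p/\mu_j$. Since $\mu_i\ge\mu_j$, we have $\omega_l\le\mu_{\max\{i,l\}}/\mu_j$, and the claim follows from~\eqref{A2}.

For $\|\xi\|\le c\rho$, all the flow lines involved stay in $B_\rho(\bar x)$. Gr\"onwall's inequality for the quantities $a_l/\omega_l$ then gives
$$
|A_{lj}-\delta_{lj}|\le C\,\frac{\|\xi\|}{\rho}\,\frac{\mu_l}{\mu_j}.
$$
Let $M={\rm diag}(\mu_1,\dots,\mu_n)$. For small $\epsilon$, we get $\|M^{-1}AM-{\rm Id}\|\le1/2$ on $\overline{B_{\epsilon\rho}(\bar x)}$. The components of $f_k$ in the coordinates $\xi$ are
$$
A^{-1}\varphi_k=M\,(M^{-1}AM)^{-1}M^{-1}\varphi_k .
$$
By~\eqref{A1}, the last of them, which is $f_kz$, is $O(\nu)$.

Replacing $z$ by its Taylor polynomial of degree $r$ at $\bar x$ changes $f_kz$ by $O(\rho^r)=O(\nu)$. Together with~\eqref{diag}, this gives the second assertion.
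\end{proof}

By a \emph{bump} we mean a smooth probability density $\psi$ on $\R^n$ whose support has diameter at most $C\rho$, and which satisfies $|\partial^\alpha\psi|\le C\rho^{-n-|\alpha|}$ for $|\alpha|\le K$.

\begin{lemma}\label{lem_dual}
Let \eqref{A3} hold at time $t$ on an open convex set $V$ of diameter at most $C\rho$. Let $w$ be continuous on $V$, with $|f_kw|\le1$ in the sense of distributions for all $k$. Then, for any bumps $\psi,\psi'$ supported in $V$,
$$
\Big|\int w\psi'-\int w\psi\Big|\le C\rho/\nu .
$$
Moreover, if $B_{c\rho}(x)\subseteq V$, then $\|v\|_{x,t,\rho}\le C\|v\|/\nu$ for all $v$.
\end{lemma}

\begin{proof}
Apply~\eqref{A3} to $w$ and integrate by parts. For $\phi\in C_c^\infty(V)$, this gives
\begin{equation}\label{weak}
|\langle\partial_iw,\phi\rangle|\le\frac C\nu\sum_{|\alpha|\le K}\rho^{|\alpha|}\|\partial^\alpha\phi\|_{L^1}.
\end{equation}
The difference to be estimated equals
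$$
\int_0^1\iint\nabla w\big((1-\theta)x+\theta x'\big)\cdot(x'-x)\,\psi(x)\psi'(x')\,dx\,dx'\,d\theta ,
$$
where we integrate first in $x$ if $\theta\le1/2$, and first in $x'$ otherwise. After an affine change of variables, the inner integral pairs the distributions $\partial_iw$ with test functions supported in $V$. For these test functions the sum in~\eqref{weak} is $O(\rho)$, which proves the first assertion.

For the second, we may assume $c\le1$. Choose $\phi_0\in C_c^\infty(B_c(0))$ with $\int p\,\phi_0=p(0)$ for all polynomials $p$ of degree at most $r$. Apply~\eqref{weak} on $B_{c\rho}(x)$ to $\phi=\rho^{-n}\phi_0((\cdot-x)/\rho)$ and to any polynomial $z$ admitted in the definition of $\|v\|_{x,t,\rho}$. We obtain $\|\nabla z(x)\|\le C/\nu$.
\end{proof}

\section{Proof of Lemma~\ref{lem_frames}}\label{app_frames}

Fix $\beta^*\in[0,1]$ and one side of $\beta^*$ within $[0,1]$. Let $\mathcal R$ be the union of the rings $\mathcal R_I$ over the intervals $I$ that have $\beta^*$ as an endpoint and lie on this side. In Steps~1--3, availability refers to $\mathcal R$. Any two affine functions of $\beta$ are comparable on a short interval of this kind. Hence, for any two nonzero terms $\rho^bg$ and $\rho^{b'}g'$, one divides the other in $\mathcal R$. Call a vector field \emph{simple} if it has the form $\rho^bW$ with $b\in\mathbb N_0$ and $W\in\mathcal O^n$.

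\medskip
\emph{Step 1. Let $\mathcal L$ be the $\mathcal R$-module generated by a finite family of simple fields of rank $n$. Then $\mathcal L$ has a basis $\mu_1Y_1,\dots,\mu_nY_n$ with $Y_i\in\mathcal O^n$, $\det(Y_1,\dots,Y_n)=\pm1$, $\mu_i=s^{a_i}\rho^{b_i}$, $a_i,b_i\in\mathbb N_0$, and $\mu_{i+1}/\mu_i\in\mathcal R$.}

Among all components of the generators, choose one, say $\rho^bW^p$, that divides all the others in $\mathcal R$. Put $Y_1=W/W^p$ and $\mu_1=s^{\ord W^p}\rho^b$. The components of $Y_1$ lie in $\mathcal R\cap\mathcal M=\mathcal O$, and $\mu_1Y_1$ differs from $\rho^bW$ by a unit factor.

Replace every other generator $\rho^{b'}W'$ by $\rho^{b'}(W'-W'^pY_1)$. This does not change the module, because $\rho^{b'}W'^p/\mu_1\in\mathcal R$. The new generators are simple, their $p$-th components vanish, and all their components are divisible by $\mu_1$. Repeat the construction with them. It ends after exactly $n$ steps, and the matrix $(Y_1,\dots,Y_n)$ is unitriangular up to a permutation of its rows.

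\medskip
\emph{Step 2. If the fields $\mu_iY_i$ of such a basis are available, then so are the simple fields $\rho\mu_j[Y_i,Y_j]$, $i<j$.}

Since $\rho\partial_i$ preserves $\mathcal R$, the operators $\sum_\alpha g_\alpha\rho^{|\alpha|}\partial^\alpha$ with $g_\alpha\in\mathcal R$ form a ring $\mathcal A$. The available fields are the vector fields in the left module $\sum_k\mathcal Af_k$. We have
\begin{equation}\label{brk}
\rho\mu_j[Y_i,Y_j]=\big(\mu_j\,\rho Y_i\circ\mu_j^{-1}\big)\circ\mu_jY_j-\big(\mu_j\,\rho Y_j\circ\mu_i^{-1}\big)\circ\mu_iY_i .
\end{equation}
Both operators in parentheses lie in $\mathcal A$. Indeed, for $l\le j$ and $Y\in\mathcal O^n$,
$$
\mu_j\,\rho Y\circ\mu_l^{-1}=\frac{\mu_j}{\mu_l}\Big(\rho Y-a_l\,\frac\rho s\,(Ys)\Big),
$$
and both $\mu_j/\mu_l$ and $\rho/s$ belong to $\mathcal R$.

\medskip
\emph{Step 3. A balanced frame exists over $\mathcal R$.}

Start with the module generated by the $f_k$ and the fields $\rho^{r-1}g$, $g\in\mathcal F_{r-1}$. These generators are available by~\eqref{op}. By Assumption~\ref{as}, some $n$ fields of $\mathcal F_{r-1}$ have a determinant of order $0$. So this module, and every larger one, contains $\rho^{r-1}\mathcal O^n$. Consequently $\rho^{r-1}/\mu_n\in\mathcal R$ for every basis produced below.

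Apply Step~1. If some $\rho\mu_j[Y_i,Y_j]$ with $i<j$ is not in the module, adjoin it and repeat. By Step~2, all generators remain available. When the process stops, B1--B3 hold.

Suppose that it does not stop. Then we obtain modules $\mathcal L_1\subsetneq\mathcal L_2\subsetneq\dots$ whose bases have determinants $\pm s^{A_h}\rho^{B_h}$ with $(A_h,B_h)\in\mathbb N_0^2$. By Dickson's lemma, there are $h<h'$ with $A_h\le A_{h'}$ and $B_h\le B_{h'}$. The matrix expressing the basis of $\mathcal L_h$ in that of $\mathcal L_{h'}$ has entries in $\mathcal R$. The inverse of its determinant is $\pm s^{A_{h'}-A_h}\rho^{B_{h'}-B_h}$, which also lies in $\mathcal R$. So the matrix is invertible over $\mathcal R$, and $\mathcal L_h=\mathcal L_{h'}$, a contradiction.

\medskip
\emph{Step 4. Finitely many frames suffice.}

For the frame of Step~3, conditions B1--B3 say that finitely many Laurent polynomials belong to $\mathcal R$. This amounts to finitely many inequalities $b+a\beta\ge0$ with $a,b\in\mathbb Z$. They define a closed subinterval of $[0,1]$ with rational endpoints, which contains a one-sided neighborhood of $\beta^*$. The frame is balanced on this subinterval. Using both sides of every $\beta^*$ and compactness, we cover $[0,1]$ by finitely many such intervals. Their endpoints give the required partition. \qed

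\section{Proof of Theorem~\ref{thm_main}}\label{app_main}

\emph{Step 1. We verify \eqref{A1}--\eqref{A3} along the curve.}

Near a point outside $\Sigma$, choose a frame whose first $n_j$ fields belong to $\mathcal F_j$ and span $\Delta_j$, for each $j\le d$. Put $\mu_i=\rho^{b_i}$, where $b_i$ is the least $j$ with $i\le n_j$, so that $\nu=\rho^d$. Then \eqref{A1} holds because $f_k\in\Delta_0$. Estimate \eqref{A2} holds because $[Y_i,Y_j]\in\Delta_{b_j+1}$ for $i<j$, and \eqref{A3} follows from~\eqref{op}.

Now let $(x^*(\tau),\tau)\in\Sigma$, and use a chart in which the corresponding triple is good. By a), the frames of Lemma~\ref{lem_frames} are analytic and nonsingular near this point. Given $\sigma=\rho^\beta\in(\rho,1]$, take the frame used to define $\nu(\sigma,\rho)$, with its interval $I\ni\beta$, and evaluate its speeds at $s=\sigma$. Each coefficient in B2 and B3 is a sum of terms $\rho^bs^ag$, where $g$ is analytic near the point and $\rho^b\sigma^a\le1$. Where $|s|\asymp\sigma$, these terms satisfy
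$$
\rho^{|\alpha|}\big|\partial^\alpha(\rho^bs^ag)\big|\le C\rho^b\sigma^a(\rho/\sigma)^{|\alpha|}\le C .
$$
Hence B2 gives \eqref{A1} and \eqref{A2}. Expanding $\partial_i$ in the frame and using B1 and B3 gives~\eqref{A3}. Thus \emph{all three estimates hold with $\nu=\nu(\sigma,\rho)$ at the nearby points where $|s|\asymp\sigma$}. Their constants depend only on the constants in this comparison.

By b), there is a $\delta>0$ such that, for $|t-\tau|\le2\delta$ and each frame of the chart,
\begin{equation}\label{trans}
|s(x^*(t),t)|\asymp|t-\tau|,\qquad|\vartheta^n(\dot x^*(t))|\ge c .
\end{equation}
In particular, the crossing times $\tau$ are isolated, so there are finitely many of them. We take one small $\delta$ for all of them.

Put $C_1=2+2\max\|\dot x^*\|$ and fix a large integer $A$. Remove from $[0,T]$ the \emph{gaps} $|t-\tau|<A\rho$, and divide the rest into \emph{steps} as follows. Near $\tau$, the steps are the intervals $j\rho\le\pm(t-\tau)\le(j+1)\rho$ with $A\le j\le\delta/\rho$, and their speed is $\nu(j\rho,\rho)$. Only one sign is used if $\tau\in\{0,T\}$. The remaining part is cut into steps of length between $\rho$ and $2\rho$, with speed $\rho^d$.

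If $A$ is large enough, then for all $t,t'$ in one step, the three estimates hold at time $t$ on $B_{C_1\rho}(x^*(t'))$, with one frame and with the speed of that step. By compactness, finitely many frames are used in total, and the constants are uniform. The computation that gives~\eqref{pieces} also gives
\begin{equation}\label{sum}
\sum_{A\le j\le\delta/\rho}\frac{\rho}{\nu(j\rho,\rho)}\asymp\Lambda_S(\rho).
\end{equation}
Let $E(\rho)$ be the middle expression in~\eqref{main}, with the tolls computed in the chosen charts. By~\eqref{pieces}, $E(\rho)\asymp\rho^{-q}|\ln\rho|^\ell$ with $q\in\mathbb Q$ and $\ell\in\{0,1\}$. Clearly $q\ge d$, and $q\le r-1$ because $\nu\ge\rho^{r-1}$. In particular, $E(C\rho)\asymp E(\rho)$, so constant factors in the tolerance do not matter.

\medskip
\emph{Step 2. Lower bound for $J$.}

Call a step \emph{active} if it is one of the steps near a crossing time, or if it lies in a small fixed neighborhood of the time in G2. In the latter case, we order the fields with $b_i=d$ so that $\vartheta^n(\dot x^*)\ne0$. On each active step, $\vartheta^n(\dot x^*)$ has constant sign and is bounded away from zero. By~\eqref{sum}, the sum of $\rho/\nu$ over the active steps is of order $E(\rho)$.

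Let $(x,u)$ solve~\eqref{sys} with $\|x(t)-x^*(t)\|\le\epsilon\rho$, where $\epsilon$ is at most the constant of Lemma~\ref{lem_int}. On an active step, put $Z(t)=z(x(t);x^*(t),t)$. By~\eqref{diag} and Lemma~\ref{lem_int},
$$
|Z|\le C\epsilon\rho,\qquad\big|\dot Z+\vartheta^n(\dot x^*)\big|\le C\nu|u|+C\rho .
$$
Integration over the step gives $c\rho\le C\epsilon\rho+C\rho^2+C\nu\int|u|\,dt$. For a small fixed $\epsilon$, the effort on this step is therefore at least $c\rho/\nu$. Summing over the active steps yields $J(\epsilon\rho)\ge cE(\rho)$.

\medskip
\emph{Step 3. Upper bound for $J$.}

Fix a large constant $C_2$. Let $d_t(x,x')$ be the infimum of the effort needed to steer $x$ to $x'$ inside $B_{C_2\rho}(x^*(t))$, for the system frozen at time $t$. By the Chow--Rashevskii theorem~\cite[Ch.~5]{AS04}, $d_t$ is a finite continuous metric on this ball. A function $w$ that is $1$-Lipschitz for $d_t$ is continuous and is $1$-Lipschitz along the flow of each $f_k(\cdot,t)$. Hence $|f_kw|\le1$ in the sense of distributions.

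Say that a bump $\psi$ \emph{passes to} a bump $\psi'$ \emph{at time $t$ with price $p$} if both are supported in this ball and $\int w\psi'-\int w\psi\le p$ for all such $w$. Let $\psi^t$ be a fixed smooth density rescaled to be supported in $B_\rho(x^*(t))$. For a step $[t',t'']$, Lemma~\ref{lem_dual} shows that $\psi^{t'}$ passes to $\psi^{t''}$ at time $t''$ with price $C\rho/\nu$.

Next consider a gap $(\tau_-,\tau_+)$ in the interior of $[0,T]$. There are two cases.
\begin{itemize}
\item The wall lies locally in $\{t=\tau\}$. Then $|s(\cdot,\tau_+)|\asymp\rho$ on the whole ball. By Lemma~\ref{lem_dual}, $\psi^{\tau_-}$ passes to $\psi^{\tau_+}$ at time $\tau_+$ with price $C\rho/\nu(A\rho,\rho)$.
\item Otherwise, by c), some $f_ks$ is nonzero at the crossing point. We may assume that $s(\cdot,\tau_+)\ge c\rho$ on $\supp\psi^{\tau_+}$, the opposite sign being symmetric. Push $\psi^{\tau_-}$ forward by the flow of $\pm f_k(\cdot,\tau_+)$ for time $C\rho$. This has price $C\rho$. For a suitable sign and $C$, it produces a bump supported where $s(\cdot,\tau_+)\ge\rho$. On the ball, $s(\cdot,\tau_+)$ is affine up to $O(\rho^2)$. So $s\asymp\rho$ on an open convex set containing the supports of this bump and of $\psi^{\tau_+}$. By Lemma~\ref{lem_dual}, the first passes to the second with price $C\rho/\nu(A\rho,\rho)$.
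\end{itemize}
No action is needed in a gap at an end of $[0,T]$.

We have obtained a chain of bumps $\psi_0,\dots,\psi_H$, in which $\psi_{j-1}$ passes to $\psi_j$ at time $t_j$, with $t_1\le\dots\le t_H$. By~\eqref{sum} and $\nu\le1$, the total price is at most $CE(\rho)$. Put $w_0=0$ and
$$
w_j(x)=\min_{x'\in\supp\psi_{j-1}}\big(w_{j-1}(x')+d_{t_j}(x',x)\big).
$$
Then $w_j$ is $1$-Lipschitz for $d_{t_j}$, and $w_j\le w_{j-1}$ on $\supp\psi_{j-1}$. Hence $\int w_j\psi_j-\int w_{j-1}\psi_{j-1}$ is at most the $j$-th price, and $\int w_H\psi_H\le CE(\rho)$. It follows that there are points $x_j\in\supp\psi_j$ with
$$
\sum_jd_{t_j}(x_{j-1},x_j)\le CE(\rho).
$$

Choose controls that nearly realize these distances. Start at $x_0$, run the controls in order during very short time intervals near the $t_j$, and put $u=0$ otherwise. Compressing a control in time does not change its effort. For fixed $\rho$ there are finitely many moves, so as the intervals shrink, the moves of~\eqref{sys} converge to those of the frozen systems. All waiting times are $O(\rho)$, so the trajectory stays within $C\rho$ of $x^*$. Thus $J(C\rho)\le CE(\rho)$. Together with Step~2, this gives $J\asymp E$.

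\medskip
\emph{Step 4. The integral formula and the invariance of the toll.}

The integrand in~\eqref{main} is upper semicontinuous, hence measurable. By Lemma~\ref{lem_dual}, it is at most $C/\nu$ on every step. For $t$ in a gap, choose $t'\in[0,T]$ with $|t'-t|<\rho$ and $|t'-\tau|\ge\rho/2$. By~\eqref{trans}, $|s(\cdot,t')|\asymp\rho$ on $B_{c\rho}(x^*(t'))$. So the integrand at $t$ is at most $C/\nu(A\rho,\rho)$. The integral is therefore $O(E(\rho))$.

Conversely, take $\epsilon<1/3$ as in Lemma~\ref{lem_int}, and replace $\rho$ by $\epsilon\rho$ in the integral. The integrand is then at least $c/\nu$ on the middle third of every active step. This gives the reverse bound and completes the proof of~\eqref{main}.

Finally, let two charts of a wall $S$, with any choices of frames, overlap on $S$. As shown in the proof of Corollary~\ref{cor}, the triples that are not good lie in proper analytic subsets. So some triple $(x,\tau,v)$ is good for both choices. Apply Steps~1--3 to a sufficiently short segment $t\mapsto x+(t-\tau)v$, for which only steps near $\tau$ are needed. Its minimal effort is comparable to each of the two tolls. Since $S$ is connected, all its tolls are comparable. \qed

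\section{Proof of Theorem~\ref{thm_wild}}\label{app_wild}

The systems below store a proposed solution of a set of equations. They can advance cheaply only by verifying this solution again and again.

Fix $c_1,\dots,c_L\in\mathbb C$ with ${\rm Re}\,c_j\ge0$. Let $V=\R^L\times\mathbb C^L$, regarded as a real space with points $\theta=(\tau,\omega)$. Fix also a vector-valued polynomial $Q$ on $V$ of degree at most $D_Q\ge1$, a real affine function $h$ on $V$, and $M\in\mathbb N$. Put
$$
I(\theta)=\big(\omega_je^{-c_j\tau_j^2}-1\big)_{j=1}^L,\qquad{\rm err}(\theta)=\|I(\theta)\|+\|Q(\theta)\|,\qquad k=30(D_Q+M)+5 .
$$

\begin{lemma}\label{lem_gadget}
For every integer $N\ge k$, one can write down a polynomial nonholonomic system, of dimension depending only on $L$, with the following properties for the segment $x^*$ of Theorem~\ref{thm_wild} and small $\rho$.
\begin{itemize}
\item[i)] If ${\rm err}(\theta)=0$, $\|\theta\|\le1/\rho$ and $h(\theta)\ge1$, then $J(C\rho)\le C\rho^{-N-1}/h(\theta)$, with $C$ independent of $\theta$.
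\item[ii)] $J(\rho)\ge c\,\big(\rho H(\rho)+\rho^{2N-k}\big)^{-1}$, where, with $\sup\emptyset=0$,
$$
H(\rho)=\sup\big\{|\kappa^Nh(\theta)|:\ \rho^2\le|\kappa|\le\rho,\ \kappa^2\|\theta\|\le\rho,\ {\rm err}(\theta)\le6\rho^M\big\}.
$$
\end{itemize}
If the $c_j$ are Gaussian integers and $Q,h$ have integer coefficients, then so does the system.
\end{lemma}

\begin{proof}
\emph{Construction.} Let $\xi=(p_1,p_2,v_1,v_2,\kappa,y,w)\in\R^5\times V\times V$. For $\kappa\ne0$, put $\theta=y/\kappa^2$ and $\zeta=w/\kappa^2$. Let $\zeta^0\in V$ have all $\tau_j=0$ and all $\omega_j=1$. Define
$$
G_1=\|\zeta-\zeta^0\|^2,\qquad G_2=\|\zeta-\theta\|^2+\|Q(\theta)\|^2 .
$$
We list polynomial vector fields $g_j$ in $\xi$, each with an exponent $N_j\ge1$:
\begin{itemize}
\item $Z_i=\kappa^Nh(\theta)\,\partial_{p_i}+\kappa^{4D_Q}G_i\,\partial_{v_i}$ for $i=1,2$, with exponent $1$;
\item $X_j$ for $j\le L$, with exponent $N-4$. It moves only the $j$-th pair $(w_j^\tau,w_j^\omega)$ of components of $w$, by $\dot w_j^\tau=\kappa^4$ and $\dot w_j^\omega=2c_jw_j^\tau w_j^\omega$;
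\item all coordinate fields of $\xi$, with exponent $2N$.
\end{itemize}
In the components of $\zeta$, the flow of $X_j$ reads $\dot\tau_j=\kappa^2$, $\dot\omega_j=2c_j\kappa^2\tau_j\omega_j$. It preserves $I(\zeta)$. The system has the state $x=(\xi,a,b)$ and the equations
\begin{equation}\label{gadget}
\dot\xi=\sum_ja^{N_j}g_j(\xi)u_j,\qquad\dot a=u_0,\qquad\dot b_j=u_j .
\end{equation}
Its fields $f_0=\partial_a$ and $f_j=\partial_{b_j}+a^{N_j}g_j$ are everywhere independent. They satisfy Assumption~\ref{as}, since ${\rm ad}_{f_0}^{N_j}f_j=N_j!\,g_j$.

\emph{Proof of i).} Starting from $a=0$, $b=0$, raise $a$ to $\rho$, move $b_j$ to $\pm\rho$, and return first $a$ and then $b_j$ to zero. This costs $4\rho$ and applies the flow of $g_j$ for time $\pm\rho^{N_j+1}$. By repeating the loop and shortening the last one, we apply this flow for any time $\eta$ with effort at most $4|\eta|\rho^{-N_j}+4\rho$.

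Start with $p=v=0$, $\kappa=\rho$, $y=\rho^2\theta$ and $\zeta=\zeta^0$, and perform the following cycle.
\begin{enumerate}
\item Follow $Z_1$ for time $\rho^{1-N}/h(\theta)$. Since $G_1=0$, this only increases $p_1$ by $\rho$.
\item Follow each $X_j$ for time $\tau_j/\rho^2$, where $\theta=(\tau,\omega)$. Since $I(\theta)=0$, this takes $\zeta$ to $\theta$. Since ${\rm Re}\,c_j\ge0$, we have $\|\zeta\|\le\|\theta\|$ on the way.
\item Follow $Z_2$ for time $\rho^{1-N}/h(\theta)$. Since $G_2=0$, this only increases $p_2$ by $\rho$.
\item Undo the second operation.
\end{enumerate}
A cycle costs $O(\rho^{-N}/h(\theta)+\rho^{1-N})$, which is $O(\rho^{-N}/h(\theta))$ because $h(\theta)\le C/\rho$. One cycle in each time interval of length $\rho$ keeps the state within $C\rho$ of $x^*$. This proves i).

\emph{Proof of ii).} Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[4,\infty)$. Put
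$$
\chi_*=\chi\Big(\frac{\kappa^2}{\rho^4}\Big),\quad
\alpha_1=\chi\Big(\frac{\|I(\zeta)\|^2}{\rho^{2M}}\Big),\quad
\alpha_2=\chi\Big(\frac{\|I(\zeta)-I(\theta)\|^2+\|Q(\theta)\|^2}{\rho^{2M}}\Big),
$$
$$
\chi_1=\chi_*\alpha_1,\qquad\chi_2=\chi_*(1-\alpha_1)\alpha_2,\qquad\chi_0=1-\chi_1-\chi_2 .
$$
The functions $\chi_0,\chi_1,\chi_2$ are smooth, and they are constant along all $Z_i$ and $X_j$. If $\chi_0\ne0$, then $|\kappa|<2\rho^2$ or ${\rm err}(\theta)\le6\rho^M$. In the tube $\|x-x^*(t)\|\le\rho$ we have $|\kappa^Nh(\theta)|\le C|\kappa|^{N-2}$, and therefore
\begin{equation}\label{chi0}
|\chi_0\kappa^Nh(\theta)|\le H(\rho)+C\rho^{2N-4}.
\end{equation}

In the part of the tube where $|\kappa|\ge\rho^2$, we have $\|\theta\|,\|\zeta\|\le\rho^{-3}$, and the $\xi$-derivatives of $\theta$ and $\zeta$ are $O(\rho^{-5})$. The map $I$ vanishes at $\zeta^0$ and has Lipschitz constant $O(\rho^{-6})$ on the ball of radius $\rho^{-3}$. Hence $G_i\ge c\rho^{2M+12}$ on the support of $\chi_i$, $i=1,2$. The functions
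$$
R_i=\frac{\chi_i\,h(\theta)}{\kappa^{4D_Q}G_i},
$$
extended by zero, are therefore smooth. The gradients of $G_i$ and $\chi_i$ are $O(\rho^{-6D_Q-2})$ and $O(\rho^{-6D_Q-2M-14})$, respectively. So $R_i$ and its gradient are $O(\rho^{-14D_Q-4M-29})$. In particular, $\chi_i$, $R_i$ and their gradients are $O(\rho^{5-k})$ throughout the tube.

Now define
$$
F(\xi,t)=\chi_0\,(p_1-t)+\sum_{i=1}^2\big(\chi_i\,(p_i-t)-\kappa^Nv_iR_i\big).
$$
In the tube, $|F|\le C\rho$, and
$$
\partial_tF=-1,\quad Z_1F=\chi_0\kappa^Nh(\theta),\quad Z_2F=0,\quad X_jF=O(\rho^{N+5-k}),\quad\nabla_\xi F=O(\rho^{5-k}).
$$
Integrate the derivative of $F$ along a trajectory of~\eqref{gadget} that stays in the tube. Using $|a|\le\rho$ and~\eqref{chi0}, we get
$$
1-C\rho\le C\big(\rho H(\rho)+\rho^{2N-k}\big)\int_0^1|u|\,dt ,
$$
which proves ii).
\end{proof}

We apply the lemma three times. Every $\theta$ occurring in $H(\rho)$ satisfies $\|\theta\|\le\rho^{-3}$.

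\medskip
\emph{Proof of I).} Let $N=\lfloor\alpha\rfloor$ and $\lambda=N+1-\alpha\in(0,1]$. Take
$$
L=2,\quad(c_1,c_2)=(1,\lambda),\quad Q=\tau_1^2-\tau_2^2,\quad h={\rm Re}\,\omega_2,\quad M=1,
$$
so that $k=95$. There is a point of zero error with $\omega_1=1/(2\rho)$, $\omega_2=\omega_1^\lambda$ and $\|\theta\|\le1/\rho$. By i), $J(\rho)\le C\rho^{-\alpha}$.

Conversely, ${\rm err}(\theta)\le6\rho$ implies $|\omega_2|\le C|\omega_1|^\lambda$. Hence
$$
H(\rho)\le C\sup_{0<|\kappa|\le\rho}|\kappa|^N(\rho/\kappa^2)^\lambda=C\rho^{N-\lambda}.
$$
Since $2N-k\ge N+1$, part ii) gives $J(\rho)\ge c\rho^{-\alpha}$.

\medskip
\emph{Proof of II).} Let $\mathrm i$ be the imaginary unit. Take $N=100$, $M=1$ and
$$
L=3,\quad(c_1,c_2,c_3)=(\mathrm i,1,1),\quad Q=(\omega_1-1,\ \tau_1^2-\tau_2^2,\ \tau_3^2-\omega_2),\quad h={\rm Re}\,\omega_3 .
$$
For each large $j\in\mathbb N$, there is a point of zero error with $\tau_1^2=2\pi j$, $\omega_3=W_j:=\exp(e^{2\pi j})$ and $\|\theta\|\le2W_j$. Applying i) with $\rho=1/(2W_j)$, we see that the lower limit of $\ln J(\rho)/|\ln\rho|$ is at most $N$.

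Now let $\rho=W_j^{-4}$. If ${\rm err}(\theta)\le6\rho$, then $\tau_1^2=2\pi j'+O(\rho)$ for some $j'\in\mathbb N_0$, and $\ln|\omega_3|=e^{2\pi j'}(1+O(\rho))$. The bound $|\omega_3|\le\rho^{-3}=W_j^{12}$ forces $j'\le j$, because $e^{2\pi}>12$. So $|h(\theta)|\le W_j^2=\rho^{-1/2}$, and $H(\rho)\le\rho^{N-1/2}$. By ii), the upper limit is at least $N+1/2$.

\medskip
\emph{Proof of III).} No algorithm decides whether a polynomial $\Pi$ with integer coefficients has a zero in nonnegative integers~\cite{Mat93}. Let $\Pi$ have $l$ variables and degree $E\ge1$. Take $L=l+2$, $c_1=\dots=c_{l+1}=\mathrm i$, $c_L=0$, $h=1$ and $M=6E$. Let $Q$ consist of the polynomials
$$
\omega_j-1\quad(j\le l+1),\qquad(\tau_{l+1}^2-6)^2+\tau_L^2-1,\qquad
\tau_{l+1}^{2E}\,\Pi\Big(\frac{\tau_1^2}{\tau_{l+1}^2},\dots,\frac{\tau_l^2}{\tau_{l+1}^2}\Big).
$$
Put $N=2k+3$ and $q=N+1$, so that $2N-k=3q/2$. The system~\eqref{gadget} and the number $q$ are computable from $\Pi$.

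Suppose that $\Pi(z_1,\dots,z_l)=0$ with all $z_j\in\mathbb N_0$. Then there is a point of zero error with $\tau_j^2=2\pi z_j$ for $j\le l$ and $\tau_{l+1}^2=2\pi$. By i), $J(\rho)=O(\rho^{-q})$.

Suppose that $\Pi$ has no such zero, and let $\|\theta\|\le\rho^{-3}$ and ${\rm err}(\theta)\le6\rho^M$. Then $\tau_j^2=2\pi z_j+O(\rho^M)$ with $z_j\in\mathbb N_0$ for $j\le l+1$, and the middle polynomial forces $z_{l+1}=1$. The last polynomial is homogeneous of degree $E$ in the quantities $\tau_j^2\le\rho^{-6}$. Its value is therefore
$$
(2\pi)^E\,\Pi(z_1,\dots,z_l)+O(\rho^{M-6(E-1)}),
$$
which exceeds $1$ in absolute value for small $\rho$. This contradicts the bound on the error. So $H(\rho)=0$ for small $\rho$, and ii) gives $J(\rho)\ge c\rho^{-3q/2}$.

An algorithm that separates these two cases would solve Hilbert's tenth problem. \qed

\end{document}
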